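\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Message Passing Can Make Alternating Minimization\\ Exponentially Slower}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare Alternating Minimization with its message passing version on the problem of completing an $n\times n$ rank one matrix with positive bounded entries. Gamarnik and Misra gave the same guarantee for the two algorithms, and their simulations favor message passing. We establish that message passing can be exponentially slower. When the three central diagonals of a matrix with i.i.d.\ positive factors are revealed, Alternating Minimization reaches any fixed accuracy in $O(n^2)$ iterations, while message passing needs $e^{\Theta(\sqrt n)}$. For the worst factors it needs $e^{\Theta(n)}$. On bounded degree expanders the first algorithm needs $O(1)$ iterations, and the second can need any prescribed power of $n$. All of this occurs for matrices arbitrarily close to the all-ones matrix. We further show that Alternating Minimization converges globally at the rate of the spectral gap on every connected graph. For minimum degree at least three, a simple reweighting gives message passing the same guarantee.
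\end{abstract}

\section{Introduction}
In matrix completion one observes some entries of a low rank matrix and wishes to infer the others. A standard method is Alternating Minimization, which fits the two factors in turn by least squares. It has a message passing version, in which the estimate that a row sends to a column is computed without using that column, and vice versa. Removing this feedback is generally regarded as an improvement. In this paper we ask whether it can do harm, and how much.

\subsection{Formulation}
Fix $0<b<1$ and let $M=\alpha\beta^T$ with $\alpha,\beta\in[b,1/b]^n$. The revealed entries form the edge set $\Ed$ of a bipartite graph $\G$ on the $n$ rows and the $n$ columns. We write $\Delta(v)$ for the degree of $v$, $\delta$ for the minimum degree and $d$ for the diameter. Let $\sigma$ be the second singular value of the $n\times n$ matrix with entries $(\Delta(i)\Delta(j))^{-1/2}$ on $\Ed$ and zero elsewhere. Thus $1-\sigma$ is the spectral gap of the simple random walk on $\G$. If an algorithm outputs $\hat M_t$ after $t$ iterations, its error is
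\[
\err_t=\tfrac1n\|\hat M_t-M\|_F .
\]

For randomly sampled entries, Jain et al.~\cite{JNS} and Gamarnik et al.~\cite{GLZ} analyze versions of Alternating Minimization with a spectral initialization and fresh samples in every iteration. Gamarnik and Misra~\cite{GM} consider the setting above, with a fixed graph and an arbitrary initialization in $[b,1/b]$. They call the plain algorithm Vertex Least Squares (VLS) and the message passing version Edge Least Squares (ELS). For bounded degrees their analysis gives a number of iterations exponential in the diameter, hence polynomial in $n$ when $d=O(\log n)$. In their simulations on random $3$-regular graphs ELS is the faster of the two, and they ask for an explanation. ELS appears earlier in the thesis of Keshavan~\cite{Kes}, and Okajima and Kabashima~\cite{OK} study it numerically. Liu and Olshevsky~\cite{LO} relate VLS to a reversible consensus problem and bound its asymptotic rate polynomially in $n$ and the maximum degree. We are not aware of an earlier result showing that ELS can be slower than VLS.

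\subsection{Algorithms and the results}
We first remove the assumption on the diameter for VLS. On every connected graph its error decays like $e^{-c(1-\sigma)t}$ from the first iteration on (Theorem~\ref{thm:gap}). When $\delta\ge3$, the same holds for the variant of ELS which minimizes relative errors. We call this variant RELS.

Our main results show that ELS itself has no such guarantee. The table gives the number of iterations needed to reach a small fixed error.
\begin{center}
\begin{tabular}{l|c|c|l}
Revealed entries and factors & VLS, RELS & ELS & \\ \hline
tridiagonal, i.i.d.\ factors & $O(n^2)$ & $e^{\Theta(\sqrt n)}$ & Theorem~\ref{thm:random}\\
tridiagonal, worst factors & $O(n^2)$ & $e^{\Theta(n)}$ & Theorem~\ref{thm:worst}\\
suitable expanders and factors & $O(1)$ & $\ge n^\gamma$, any fixed $\gamma$ & Theorem~\ref{thm:exp}
\end{tabular}
\end{center}
The first line covers the degree (three) and the distribution of the factors (uniform on $[0.01,0.99]$) used in the simulations of~\cite{GM}. The last line shows that the exponential dependence on the diameter in~\cite{GM} is necessary for ELS, even when the diameter is logarithmic.

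Our starting point is the observation of~\cite{GM} that the updates are averages with time varying weights. We compare these nonlinear averages with one fixed Markov chain. For ELS this chain is a non-backtracking walk which prefers vertices with large factors. Without weights, forbidding backtracking speeds up mixing on regular expanders~\cite{ABLS}, and it preserves recurrence on bounded degree graphs with short cycles near every vertex~\cite{Her}. We show that with weights it creates a drift. Random weights then produce valleys that trap the walk, and different valleys settle on incompatible scalings of the factors.

Trapping of this kind was discovered by Sinai~\cite{Sin}, and localization at the bottom of a valley by Golosov~\cite{Gol}. See~\cite{ST} for persistent walks in random environment and~\cite{BG} for walks on strips. We follow their idea of a potential, and prove the estimates we need directly.

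\section{VLS, ELS and RELS Algorithms}
We write $i\sim j$ for adjacency in $\G$. All initial values lie in $[b,1/b]$. The positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. They depend only on $b$ unless we say otherwise.

\medskip\noindent\rule{\linewidth}{1pt}\\
VERTEX LEAST SQUARES (VLS)\\[-6pt]
\rule{\linewidth}{1pt}
\begin{enumerate}
\item Start from values $y_{j,0}$. For $t\ge1$ set
\[
x_{i,t}=\arg\min_x\sum_{k\sim i}(xy_{k,t-1}-M_{ik})^2,\qquad
y_{j,t}=\arg\min_y\sum_{k\sim j}(yx_{k,t}-M_{kj})^2 .
\]
\item Output $\hat M_t=(x_{i,t}y_{j,t})_{i,j}$.
\end{enumerate}
\noindent\rule{\linewidth}{1pt}\\
EDGE LEAST SQUARES (ELS)\\[-6pt]
\rule{\linewidth}{1pt}
\begin{enumerate}
\item Start from messages $y_{j\to i,0}$. For $t\ge1$ and $i\sim j$ set
\begin{align*}
x_{i\to j,t}&=\arg\min_x\sum_{k\sim i,\,k\ne j}(xy_{k\to i,t-1}-M_{ik})^2,\\
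y_{j\to i,t}&=\arg\min_y\sum_{k\sim j,\,k\ne i}(yx_{k\to j,t}-M_{kj})^2 .
\end{align*}
\item Let $x_{i,t}$ and $y_{j,t}$ be the averages of the messages sent by row $i$ and by column $j$. Output $\hat M_t=(x_{i,t}y_{j,t})_{i,j}$.
\end{enumerate}
\noindent\rule{\linewidth}{1pt}
\medskip

RELS is obtained from ELS by dividing each term in Step 1 by the square of the entry of $M$ that appears in it.

\begin{theorem}\label{thm:gap}
Let $\G$ be connected. For every $\alpha,\beta\in[b,1/b]^n$ and every initialization, VLS satisfies
\[
\err_t\le C\sqrt{\frac{|\Ed|}{n\delta}}\;e^{-c(1-\sigma)t},\qquad t\ge1 .
\]
If $\delta\ge3$, then RELS satisfies the same bound.
\end{theorem}

Since $1-\sigma\ge1/(2|\Ed|d)$ (see~\cite[Lemma 1.9]{Chu}), on a bounded degree graph VLS reaches error $\epsilon$ in $O(nd\log(2/\epsilon))$ iterations. In the setting of~\cite{GM} this is $O(n\log n)$ for fixed $\epsilon$, whereas the exponent of $n$ obtained there depends on $b$, on the degree and on $d/\log n$.

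Before the proof we put the three algorithms in a common form. The \emph{value} of a vertex is $\alpha_i$ for row $i$ and $\beta_j$ for column $j$. Its \emph{weight} $w_v$ is the square of its value. To each algorithm we attach a Markov chain $(\xi_s)$ with transition matrix $P$.
\begin{itemize}
\item For VLS the states are the vertices, and each state is its own \emph{head}. The chain moves from $k$ to $l\sim k$ with probability proportional to $w_l$.
\item For ELS the states are the directed edges $(v,k)$, with head $k$. The chain moves from $(v,k)$ to $(k,l)$, where $l\sim k$ and $l\ne v$, with probability proportional to $w_l$.
\item For RELS the chain is that of ELS with all weights replaced by one.
\end{itemize}
For ELS and RELS put
\[
u_{2t-1}(j,i)=x_{i\to j,t}/\alpha_i,\qquad u_{2t}(i,j)=\beta_j/y_{j\to i,t},
\]
where $i$ is a row and $j$ a column. For VLS put $u_{2t-1}(i)=x_{i,t}/\alpha_i$ and $u_{2t}(j)=\beta_j/y_{j,t}$. So $u_s$ is defined on the states whose head is a row if $s$ is odd, and a column if $s$ is even. Solving the least squares problems gives, in all three cases,
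\begin{equation}\label{eq:rec}
u_{s+1}=\frac{P(u_s^{2})}{P(u_s)}\quad(s\text{ odd}),\qquad
u_{s+1}=\frac{P(u_s^{-1})}{P(u_s^{-2})}\quad(s\text{ even}).
\end{equation}
Both expressions are weighted averages of $u_s$, so $b^2\le u_s\le b^{-2}$ for all $s$. Moreover,
\begin{equation}\label{eq:out}
x_{i,t}y_{j,t}/M_{ij}=\text{the average of }u_{2t-1}(e)/u_{2t}(f)
\end{equation}
over the states $e$ with head row $i$ and $f$ with head column $j$.

The next lemma compares the nonlinear recursion~\eqref{eq:rec} with the linear one. It yields both our upper bounds and our lower bounds.

\begin{lemma}\label{lem:power}
Let $\lambda=2+\lceil2b^{-4}\rceil$. For both choices of sign,
\[
u_{s+1}(e)^{\pm\lambda}+c\sum_fP(e,f)\big(u_s(f)-u_{s+1}(e)\big)^2\le\sum_fP(e,f)\,u_s(f)^{\pm\lambda}.
\]
\end{lemma}
\begin{proof}
Let $z\ge b^4$. For $k\ge2$ we have $(z-1)z^k\ge(z-1)z^2$, so
\[
z^\lambda-1\ge(z-1)\big(1+z+(\lambda-2)z^2\big)=\lambda z(z-1)+\big((\lambda-2)z-1\big)(z-1)^2 .
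\]
By convexity, $z^{-\lambda}-1\ge-\lambda(z-1)=-\lambda z(z-1)+\lambda(z-1)^2$. Hence
\[
z^{\pm\lambda}\ge1\pm\lambda z(z-1)+(z-1)^2 .
\]
Draw $f$ from $P(e,\cdot)$. Let $Z=u_s(f)/u_{s+1}(e)$ if $s$ is odd, and let $Z$ be the reciprocal if $s$ is even. Then $Z\ge b^4$, and \eqref{eq:rec} says that $\E Z(Z-1)=0$. Therefore $\E Z^{\pm\lambda}\ge1+\E(Z-1)^2$. The claim follows because $b^2\le u_s,u_{s+1}\le b^{-2}$.
\end{proof}

Let $\pi$ be a positive stationary measure of $P$, normalized to have mass one on the domain of each $u_s$. Define
\[
\Psi_s=\pi(u_s^\lambda)\,\pi(u_s^{-\lambda})-1,\qquad
D_s=\sum_{e,f}\pi(e)P(e,f)\big(u_{s+1}(e)-u_s(f)\big)^2 .
\]
If $U,U'$ are independent samples of $u_s$ under $\pi$, then $2\Psi_s=\E[(U/U')^\lambda+(U'/U)^\lambda-2]$. This identity and Lemma~\ref{lem:power} give
\begin{equation}\label{eq:energy}
\Psi_s\asymp\Var_\pi(u_s),\qquad \Psi_{s+1}\le\Psi_s-cD_s .
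\end{equation}
With $a=\pi(u_{2t-1})$ we get $\pi((u_{2t}-a)^2)\le2D_{2t-1}+2\Var_\pi(u_{2t-1})\le C\Psi_{2t-1}$. So \eqref{eq:out} and Jensen's inequality imply
\begin{equation}\label{eq:err}
\err_t^2\le C\,\Psi_{2t-1}\max_e\frac1{nN(e)\pi(e)},
\end{equation}
where $N(e)$ is the number of states with the same head as $e$.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $(v,k)$ be a uniformly random edge, with $v$ on a prescribed side of $\G$. By the definition of $\sigma$, any functions $F',F$ on the two sides satisfy
\begin{equation}\label{eq:poinc}
\E\big(F'(v)-F(k)\big)^2\ge(1-\sigma^2)\Var F(k).
\end{equation}
For VLS the chain is reversible, and $\pi(v)P(v,k)$ is proportional to $w_vw_k$. Thus $\pi(v)P(v,k)\asymp1/|\Ed|$ and $\pi(v)\asymp\Delta(v)/|\Ed|$. By \eqref{eq:poinc}, $D_s\ge c(1-\sigma)\Psi_s$. The claim follows from \eqref{eq:energy} and \eqref{eq:err}.

For RELS we take $\pi\equiv1/|\Ed|$. Let $F_s(k)$ be the average of $u_s(k,l)$ over $l\sim k$, and let $W_s$ be the $\pi$-mean of $(u_s(k,l)-F_s(k))^2$. Deleting a random member from a list of $m\ge3$ numbers multiplies its variance, in expectation, by $m(m-2)/(m-1)^2\ge3/4$. Hence $W_s\le\frac43D_s$. We pass from $F_{s+1}(v)$ to $F_s(k)$ through $u_{s+1}(v,k)$ and $u_s(k,l)$, where $(k,l)$ is the next state of the chain. This gives
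\[
\E\big(F_{s+1}(v)-F_s(k)\big)^2\le3(W_{s+1}+D_s+W_s)\le7(D_s+D_{s+1}).
\]
By \eqref{eq:poinc}, $\Var_\pi(u_s)=W_s+\Var F_s(k)\le9(D_s+D_{s+1})/(1-\sigma)$. So $\Psi_{s+2}\le(1-c(1-\sigma))\Psi_s$, and \eqref{eq:err} completes the proof.
\end{proof}

For the lower bounds, fix $0<a_-<a_+$ and $\eta>0$. Call an index $i$ \emph{high at step $s$} if
\[
\PP_e\big(u_0(\xi_s)\ge a_+\big)\ge1-\eta
\]
for every starting state $e$ in the domain of $u_s$ whose head is row $i$ or column $i$. Define \emph{low} in the same way, with the event $u_0(\xi_s)\le a_-$.

\begin{lemma}\label{lem:crit}
There are $\eta,c>0$, depending on $b,a_-,a_+$, with the following property. If at least $\rho n$ indices are high at step $2t-1$ and at least $\rho n$ are low at step $2t$, then $\err_t\ge c\rho$.
\end{lemma}
\begin{proof}
Iterating Lemma~\ref{lem:power} gives $u_s(e)^{\pm\lambda}\le\E_e\,u_0(\xi_s)^{\pm\lambda}$. So $u_s^{-\lambda}\le a_+^{-\lambda}+\eta b^{-2\lambda}$ at a high index, and $u_s^\lambda\le a_-^\lambda+\eta b^{-2\lambda}$ at a low one. For small $\eta$, \eqref{eq:out} shows that $x_{i,t}y_{j,t}\ge(1+c)M_{ij}$ for at least $\rho^2n^2$ pairs $(i,j)$.
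\end{proof}

\section{ELS on the Tridiagonal Pattern}
In this section $n\ge5$, and $M_{ij}$ is revealed when $j-i\in\{-1,0,1\}$ modulo $n$. The graph is $3$-regular and $\sigma=(1+2\cos(2\pi/n))/3$. By Theorem~\ref{thm:gap}, VLS and RELS reach error $\epsilon$ in $O(n^2\log(2/\epsilon))$ iterations. Our main result is as follows.

\begin{theorem}\label{thm:random}
Let the $\alpha_i,\beta_j$ be i.i.d.\ with an atomless law $\mu$ on $[b,1/b]$. Let the initial messages be independent of $\alpha,\beta$ and i.i.d.\ with any law $\nu$ on $[b,1/b]$; for example, they may all equal one. There are $\epsilon_0,c,C>0$, depending on $b,\mu,\nu$, such that ELS satisfies the following.
\begin{itemize}
\item[(a)] For every $T\ge3$, with probability at least $1-C\exp(-cn/\log^2T)$, we have $\err_t\ge\epsilon_0$ for all $1\le t\le T$.
\item[(b)] For every $R>0$, with probability at least $1-Ce^{-cR^2}$, we have $\err_t\le\epsilon$ for all $\epsilon\in(0,1)$ and all $t\ge e^{R\sqrt n}\log(2/\epsilon)$.
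\end{itemize}
\end{theorem}

Thus, for fixed $\epsilon<\epsilon_0$, the logarithm of the time needed to reach error $\epsilon$ is of order $\sqrt n$ in probability.

\begin{theorem}\label{thm:worst}
Let $I\subset[b,1/b]$ be an interval of positive length. There are $\epsilon_0,c>0$ such that for all large $n$ and some $\alpha,\beta\in I^n$, ELS started from all ones has $\err_t\ge\epsilon_0$ for all $1\le t\le e^{cn}$. Conversely, for all $\alpha,\beta\in[b,1/b]^n$, all initializations and all $\epsilon\in(0,1)$, we have $\err_t\le\epsilon$ once $t\ge e^{Cn}\log(2/\epsilon)$.
\end{theorem}

We remark that $\mu$ and $I$ may be confined to an arbitrarily small neighborhood of $1$. The all-ones initialization is then entrywise as close to the true factor as we wish. So no fixed degree of accuracy in the initialization prevents the slowdown.

\subsection{The potential and the drift}
Locally $\G$ is a ladder. Rung $i$ joins row $i$ to column $i$, and each of the two rails alternates between rows and columns. We study the ELS chain on ladders whose rungs are indexed by an interval of $\mathbb Z$. The \emph{position} of a state is the index of the rung containing its head. Let $X_s$ be the position of $\xi_s$, and let $\tau_j=\min\{s\ge0:X_s=j\}$.

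On a ladder with three rungs the chain is irreducible, by inspection. Every allowed transition has probability at least $b^4/2$. So on any ladder with at least three rungs we can \emph{steer} the chain: from a given state it reaches any given state at the same or an adjacent position in at most $C$ steps with probability at least $c$. If both states have position $i$, this can be done within the rungs $i-1,i,i+1$, provided these rungs exist.

For $i\ne j$ define
\[
q(i,j)=\sum_e\PP_e(\tau_j<\tau_i),\qquad V(i,j)=\log\frac{q(j,i)}{q(i,j)},
\]
where $e$ runs over the two rail edges that leave rung $i$ in the direction of $j$. Put $V(i,i)=0$. These quantities depend only on the weights in the rungs from $i$ to $j$, and they do so continuously. Clearly $V(j,i)=-V(i,j)$ and $V(i,i+1)=0$. We think of $V(i,j)$ as the height of $j$ above $i$.

\begin{lemma}\label{lem:pot}
For any values in $[b,1/b]$ on the infinite ladder the following hold.
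\begin{itemize}
\item[(a)] $|V(i,j)+V(j,k)-V(i,k)|\le C_0$ for all $i,j,k$, where $C_0$ depends only on $b$. In particular, $|V(i,j)|\le C_0|i-j|$.
\item[(b)] If $e$ has position $i$, then $\PP_e(X_s=j)\le Ce^{-V(i,j)}$ for all $s$ and $j$.
\item[(c)] Let $L=|j-i|\ge1$, and let $\Omega$ be the maximum of $V(k,l)$ over $k,l$ between $i$ and $j$ inclusive. Then $q(i,j)\ge ce^{-\Omega}/L$. Also $\E_e\min(\tau_i,\tau_j)\le CL^2e^{\Omega}$ for every $e$ with position between $i$ and $j$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider the chain on a finite ladder with at least three rungs, including $i$ and $j$. Let $\pi$ be its stationary probability, and $\pi(i)$ the mass of position $i$. By steering, $\pi(e)\asymp\pi(i)$ if the position of $e$ is within one of $i$. Crossings from $i$ to $j$ and from $j$ to $i$ alternate, so they have the same long run frequency $\phi$. Counting each crossing at its last exit from its starting rung, we get
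\[
\pi(i)q(i,j)\asymp\phi\asymp\pi(j)q(j,i).
\]
Thus $|V(i,j)-\log(\pi(i)/\pi(j))|\le C$, whichever finite ladder we use. This proves (a). For (b), take a ladder whose ends cannot be reached in $s$ steps and use $\pi(e)P^s(e,f)\le\pi(f)$.

For (c) we may assume $L\ge2$. Take the ladder with end rungs $i$ and $j$. Its smallest stationary probability satisfies $\pi_{\min}\ge ce^{-\Omega}\max_k\pi(k)\ge ce^{-\Omega}/L$. The mean return time to $e$ is $1/\pi(e)$. So if $P(e,f)>0$, the mean time to reach $e$ from $f$ is at most $1/(\pi(e)P(e,f))$. Any state leads to any other in at most $CL$ transitions. Hence all mean hitting times are at most $CL/\pi_{\min}$, which gives the second claim. It also gives $\phi\ge c\pi_{\min}/L$, and so the first.
\end{proof}

For the reversible chain of VLS, the ratios $\pi(i)/\pi(j)$ are bounded. The next lemma shows that for ELS they can grow exponentially.

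\begin{lemma}\label{lem:slope}
Let $S\subset[b,1/b]$ be an infinite set. One can give the vertices of the infinite ladder values in $S$, with period three along each rail, so that for all $i<j$:
\begin{itemize}
\item[(a)] $q(i,j)\le Ce^{-c(j-i)}$;
\item[(b)] $\PP_e(\tau_i<\tau_j)\ge c$ for both rail edges $e$ that leave rung $j$ to the left.
\end{itemize}
In particular, $V(i,j)\ge c(j-i)-C$. The constants depend on $b$ and $S$.
\end{lemma}

We call such an assignment a \emph{slope} descending to the left. Its mirror image descends to the right.

\begin{proof}
For weights of period three, the chain projects to an irreducible chain on the $18$ directed edges of the triangular prism. Let $\mathbf v$ be the stationary mean of $X_{s+1}-X_s$. It is a rational function of the six values. We claim that it is not identically zero.

Label one period of the ladder from left to right as follows, with the rungs vertical:
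\[
\begin{array}{ccccccccc}
\cdots&-&6&-&4&-&3&-&\cdots\\
&&|&&|&&|&&\\
\cdots&-&2&-&1&-&5&-&\cdots
\end{array}
\]
Give the vertex labeled $k$ the weight $\omega^k$ and let $\omega\to\infty$. In the limit the walk always moves to the allowed neighbor with the largest label. Writing $vk$ for the state $(v,k)$, the limiting transitions are
\begin{gather*}
64\to43\to36\to64,\qquad 51\to14\to46\to63\to35\to52\to26\to64,\\
62\to25\to53\to36,\qquad 41\to15\to53,\qquad 21\to15,\qquad 34\to46,\qquad 12\to26 .
\end{gather*}
All $18$ states lead to the first cycle, along which every step is to the right. Any limit point of the stationary distributions is stationary for the limiting chain, and so is supported on this cycle. Thus $\mathbf v\to1$, which proves the claim.

A nonzero polynomial cannot vanish on all of $S^6$. So we can choose values in $S$ with $\mathbf v\ne0$, and after a reflection $\mathbf v<0$. Solving the Poisson equation of the finite chain gives a bounded function $\psi$ such that $X_s+\psi(\xi_s)-\mathbf vs$ is a martingale with bounded increments. Azuma's inequality and a sum over $s$ show that $X_s\to-\infty$ almost surely, and that $\PP_e(\sup_sX_s\ge X_0+k)\le Ce^{-ck}$ for every $e$. This gives (a). For (b), fix $k$ with $Ce^{-ck}\le1/2$. With probability at least $c$ the walk follows its rail to the left for $k$ steps and then never returns to position $j$.
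\end{proof}

We now turn to random values. Until the end of the proof of Theorem~\ref{thm:random}, constants may depend on $b,\mu,\nu$. The following lemma provides one side of a valley.

\begin{lemma}\label{lem:side}
Let the values be i.i.d.\ with law $\mu$. Let $S_j=V(0,j)$, and let $\mathcal F_j$ be generated by the values in the rungs $0,\dots,j$.
\begin{itemize}
\item[(a)] There is an $(\mathcal F_j)$-martingale $(Z_j)$ with $|Z_j-S_j|\le2C_0$ for all $j\ge0$.
\item[(b)] There are $0<c_1<1<C_1$ such that for all large $h$, with probability at least $c_1/h$, there is $N\le C_1h^2$ with
\[
\sum_{j=0}^Ne^{-S_j}\le C_1,\qquad S_N\ge7h,\qquad \max_{j\le c_1h^2}S_j\le h .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Reflecting the ladder preserves the law of the values, so $\E V(i,j)=0$. For $L>j$ the variable $V(j+1,L)$ is independent of $\mathcal F_j$. Lemma~\ref{lem:pot}(a) therefore gives $|\E[S_L\mid\mathcal F_j]-S_j|\le2C_0$. Let $Z_j$ be the weak $L^2$ limit of $\E[S_L\mid\mathcal F_j]$ along a diagonal subsequence of $L$. This proves (a).

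Apply Lemma~\ref{lem:slope} to the support of $\mu$. By continuity of $V$, there is $k$ with
\[
p:=\PP\big(V(1,k)\ge6C_0+1\big)>0 .
\]
Put $Y_m=1+Z_{mk}-Z_0$. The increments of this martingale are bounded by a constant $B$. The increment $Y_{m+1}-Y_m$ is within $6C_0$ of $V(mk+1,mk+k)$, so its conditional variance is at least $p$. Also $|S_j-Y_m|\le C$ when $|j-mk|\le k$.

Let $\tau$ be the exit time of $Y$ from $(0,8h)$, and let $\mathcal A=\{Y_\tau\ge8h\}$. Optional stopping, applied to $Y_m$ and to the submartingale $Y_m^2-pm$, gives
\[
\PP(\mathcal A)\asymp\frac1h,\qquad
\PP(\mathcal A\mid\mathcal F_{mk})\le\frac{Y_m+B}{8h}\ \text{ on }\{m<\tau\},\qquad
\E\tau\le\frac{\E Y_\tau^2}{p}\le Ch .
\]
By strict convexity, the conditional mean increment of $e^{-Y_m/2}$ is at least $ce^{-Y_m/2}$. This process is bounded up to time $\tau$, so $\E\sum_{m<\tau}e^{-Y_m/2}\le C$. Consequently
\[
\E\Big[\mathbf 1_{\mathcal A}\sum_{m<\tau}e^{-Y_m}\Big]\le\frac1{8h}\,\E\sum_{m<\tau}(Y_m+B)e^{-Y_m}\le\frac Ch .
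\]
Finally, $\tilde Y_m=Y_{\min(m,\tau)}+B$ is a nonnegative martingale with mean $1+B$ and bounded increments. Expanding the cube gives $\E\tilde Y_m^3\le C(1+m)$. By Doob's inequality, for $\zeta>0$,
\[
\PP\Big(\max_{m\le\zeta h^2}\tilde Y_m\ge h/2\Big)\le C(1+\zeta h^2)/h^3 .
\]
Choose $C'$ large and $\zeta$ small. For large $h$, each of the events
\[
\{\tau>C'h^2\},\qquad \mathcal A\cap\Big\{\sum_{m<\tau}e^{-Y_m}>C'\Big\},\qquad \Big\{\max_{m\le\zeta h^2}\tilde Y_m\ge h/2\Big\}
\]
then has probability at most $\PP(\mathcal A)/4$. On the rest of $\mathcal A$, the number $N=k\tau$ satisfies (b).
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:random}(a)]
Choose $\theta_-<\theta_+$ so that $\mu$ gives positive mass to both $[b,\theta_-)$ and $(\theta_+,1/b]$. Let $U$ be a neighborhood of a point in the support of $\nu$, so small that
\[
a_-:=\theta_-/\inf U<a_+:=\theta_+/\sup U .
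\]
Take $\eta$ from Lemma~\ref{lem:crit}. We show that, with the stated probability, at least $cn$ indices are high at each step $s\le2T$. The argument for low indices is the same, and Lemma~\ref{lem:crit} then finishes the proof.

Call a rung \emph{marked} if both its values exceed $\theta_+$ and the three initial messages sent by its column lie in $U$. On states whose head is such a column, $u_0\ge a_+$.

\emph{Step 1: traps.} Let $A\ge2C_0$ be a constant to be chosen. Apply Lemma~\ref{lem:slope} to the part of the support of $\mu$ above $\theta_+$, and join a slope to its mirror image at a rung $m$. By continuity, there is $K=K(A)$ such that the following event has positive probability:
\begin{equation}\label{eq:window}
\text{the rungs $m-K,\dots,m+K$ are marked, and }V(m,m\pm K)\ge A .
\end{equation}
Let $h$ be large in terms of $A$ and $K$. Call $m$ a \emph{trap} if \eqref{eq:window} holds and the event in Lemma~\ref{lem:side}(b) holds twice: for the rungs read to the right from $m+K+1$, and for the rungs read to the left from $m-K-1$. These three events involve disjoint sets of rungs, all within distance $2C_1h^2$ of $m$. So $m$ is a trap with probability at least $c/h^2$.

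For a trap $m$, let $m_-<m<m_+$ be the two rungs corresponding to $N$ in Lemma~\ref{lem:side}(b). They are at distance more than $c_1h^2$ from $m$. By Lemma~\ref{lem:pot}(a),
\begin{equation}\label{eq:trap}
\sum_{\substack{m_-\le j\le m_+\\ |j-m|>K}}e^{-V(m,j)}\le C_1e^{2C_0-A},\qquad V(m,m_\pm)\ge7h .
\end{equation}
Fix $A$ so large that $C_1e^{2C_0-A}$ is less than one, and its product with the constant of Lemma~\ref{lem:pot}(b) is less than $\eta/2$. This also fixes $K$. We then have $V(m,j)\ge-C$ for $m_-\le j\le m_+$, and $V(m,j)\le h+C$ for $|j-m|\le c_1h^2$.

\emph{Step 2: a trap makes many indices high.} We claim that if $m$ is a trap, then every $i$ with $m+2\le i\le m+c_1h^2$ is high at every step $s\in[e^{3h},e^{6h}]$.

Start the chain from a state $f$ at position $i$. Let $z$ be the first index to the right of $m$ with $V(m,z)\ge2h$. For large $h$ we have $i+2\le z<m_+$. One way to cross from $m$ to $z$ is to cross to $i$, steer to $f$, and continue to $z$. Hence
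\[
q(m,z)\ge c\,q(m,i)\,\PP_f(\tau_z<\tau_m).
\]
Here $q(m,z)=q(z,m)e^{-V(m,z)}\le2e^{-2h}$, while Lemma~\ref{lem:pot}(c) gives $q(m,i)\ge ce^{-h}/h^2$. So $\PP_f(\tau_z<\tau_m)\le Ch^2e^{-h}$. The same lemma gives $\E_f\min(\tau_m,\tau_z)\le Ch^4e^{2h}$. Thus, except with probability $Ch^4e^{-h}$, the walk reaches $m$ before $z$ and before time $e^{3h}$.

Now apply Lemma~\ref{lem:pot}(b) from time $\tau_m$ on, together with \eqref{eq:trap}. The probability of visiting $m_-$ or $m_+$ by time $s$ is at most $Ce^{6h}e^{-7h}$. The probability that $X_s\in[m_-,m_+]$ and $|X_s-m|>K$ is at most $\eta/2$. So if $h$ exceeds a constant $h_0$, then with probability at least $1-\eta$ the walk stays strictly between $m_-$ and $m_+$ and is at a marked rung at time $s$. This event has the same probability on $\G$ as on an infinite ladder with the same rungs $m_-,\dots,m_+$. The claim follows.

\emph{Step 3: traps are frequent.} Take a block of $\lceil6C_1h^2\rceil$ consecutive rungs, and consider its $\lfloor c_1h^2\rfloor$ central rungs. The expected number of traps among them is at least $c$. If two of these traps $m,m'$ had $|m-m'|>K$, then \eqref{eq:trap} would give both $V(m,m')>0$ and $V(m',m)>0$, which is impossible. So there are at most $K+1$ of them, and there is at least one with probability at least $c$.

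Disjoint blocks are independent. By Step 2 and the Chernoff bound, with probability at least $1-Ce^{-cn/h^2}$ there are $cn$ indices that are high at all steps in $[e^{3h},e^{6h}]$. The constants do not depend on $h$, and for suitable $C$ the statement is vacuous when $\G$ does not contain two blocks. We use this for $h=h_0,2h_0,4h_0,\dots$ as long as $e^{3h}\le2T$. We may assume $n\ge\log^2T$, and then the failure probabilities add up to at most $C\exp(-cn/\log^2T)$.

It remains to treat $s\le s_0:=\lceil e^{3h_0}\rceil$. The center of $2s_0+1$ consecutive marked rungs is high at all these steps. With probability at least $1-Ce^{-cn}$ there are $cn$ such centers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}(b)]
Let $\Omega=\max_{1\le i,j\le n}V(i,j)$, computed on the ladder with rungs $1,\dots,n$. Let $\pi$ be the stationary measure of the chain on $\G$. Each crossing from $i$ to $j$ ends with a visit to $j$, so $\pi(j)\ge c\pi(i)q(i,j)$. We choose $i$ with $\pi(i)\ge1/n$. Lemma~\ref{lem:pot}(c) and steering then give $\pi_{\min}\ge ce^{-\Omega}/n^2$.

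Every directed edge lies on a cycle of length four and on one of length six. Hence there is $L\le Cn$ such that every state $e$ in the domain of $u_{s+L}$ leads to every state $f$ in the domain of $u_s$ in exactly $L$ transitions. The Cauchy--Schwarz inequality along such a path gives
\[
\big(u_{s+L}(e)-u_s(f)\big)^2\le\frac{CL}{\pi_{\min}}\,(D_s+\dots+D_{s+L-1}).
\]
Fix $e$ and average over $f$. By \eqref{eq:energy} we get $\Psi_{s+L}\le(1-c\pi_{\min}/L)\Psi_s$. With $H=n^4e^\Omega$, the bound \eqref{eq:err} becomes $\err_t^2\le CHe^{-ct/H}$. In particular, for all factors and initializations,
\begin{equation}\label{eq:upper}
\err_t\le\epsilon\qquad\text{whenever}\qquad t\ge Cn^8e^{2\Omega}\log(2/\epsilon).
\end{equation}
By Lemma~\ref{lem:side}(a) and the maximal form of Azuma's inequality, $\PP(\Omega>R\sqrt n/4)\le Ce^{-cR^2}$. This proves the claim when $R$ exceeds a constant. For smaller $R$ it is vacuous once $C$ is large.
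\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
The upper bound follows from \eqref{eq:upper} and $\Omega\le C_0n$. For the lower bound, choose subintervals $I_-,I_+$ of $I$, of positive length, with $a_-:=\sup I_-<a_+:=\inf I_+$. Split the rungs into two arcs of nearly equal length. On the first arc place two mirrored slopes with values in $I_+$, both descending toward its middle rung $m$. On the second arc do the same with $I_-$. The initial messages equal one, so $u_0\ge a_+$ on the first arc and $u_0\le a_-$ on the second.

Let $|i-m|\le c'n$ with $c'$ small, and let $j$ be either end of the first arc. Lemmas~\ref{lem:slope} and~\ref{lem:pot}(a) give $V(i,j)\ge cn$. By Lemma~\ref{lem:pot}(b), a walk from position $i$ leaves the arc within $s$ steps with probability at most $Cse^{-cn}$. So for large $n$ these indices are high at all steps $s\le e^{cn/2}$. The second arc supplies low indices in the same way, and Lemma~\ref{lem:crit} applies.
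\end{proof}

\section{ELS on Expanders}
The tridiagonal pattern has a large diameter. We now show that neither a logarithmic diameter nor a constant spectral gap makes ELS competitive with VLS.

\begin{theorem}\label{thm:exp}
Let $I\subset[b,1/b]$ be an interval of positive length. There are $\epsilon_0,C>0$, depending on $b$ and $I$, such that the following holds for every $\gamma\ge1$ and some $\sigma_0=\sigma_0(b,I,\gamma)<1$. For infinitely many $n$ there are $\alpha,\beta\in I^n$ and a graph $\G$ with degrees in $\{3,4,5\}$, with $\sigma\le\sigma_0$ and with $d\le C\gamma\log n$, on which ELS started from all ones has
\[
\err_t\ge\epsilon_0\qquad\text{for all }1\le t\le n^\gamma .
\]
\end{theorem}

On these instances VLS and RELS reach error $\epsilon$ in $O(\log(2/\epsilon))$ iterations, uniformly in $n$. The construction attaches stretched trees to an expander, a device used for mixing times in~\cite{LS}.

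\begin{proof}
Take two complete binary trees of depth $h$, and join their $2^{h+1}$ leaves by a $3$-regular expander. Call the resulting graph $F_0$, and call its vertices \emph{nodes}. Obtain $F$ from $F_0$ by replacing each tree edge with a path of $K$ edges. It has $n=2+2K(2^{h+1}-2)$ vertices, which we identify with $1,\dots,n$. Reveal $M_{ij}$ if $i=j$ or if $i$ and $j$ are adjacent in $F$. The degrees of $\G$ are $3$, $4$ and $5$, and its diameter is $O(Kh)$.

The graph $F_0$ is an expander. Indeed, consider a set with $\ell$ leaves and $k$ other nodes. After passing to the complement we may assume that it contains at most half of the leaves. It then has at least $c\ell$ boundary edges among the leaves. It also has at least $2k-(k+\ell)$ boundary edges in the trees, because its $k$ internal nodes have $2k$ children. So its boundary has size at least $c'(k+\ell)$. Up to multiple edges, $F_0$ is obtained from $\G$ by contracting connected sets of size $O(K)$. Hence the edge expansion of $\G$ is bounded below in terms of $K$. Cheeger's inequality gives $\sigma\le\sigma_0<1$, with $\sigma_0$ independent of $h$.

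Choose $I_\pm$ and $a_\pm$ as in the proof of Theorem~\ref{thm:worst}, and take $\eta$ from Lemma~\ref{lem:crit}. Fix a slope descending to the left with values in $I_+$. If $i$ is at distance $k$ from the root in the first stretched tree, let $\alpha_i$ and $\beta_i$ be the values of row $k$ and column $k$ in this slope. Do the same in the second tree with $I_-$. Every stretched edge now carries a ladder descending toward the root. The position of a state is again the index of its head, which is now a vertex of $F$.

Suppose that the walk is at a node $z$ which is neither a root nor a leaf. Whatever its state, it can leave toward the parent of $z$ within two steps. By Lemma~\ref{lem:slope}(b), with probability at least $c$ it does so and reaches the parent without returning. So the expected time spent at $z$ before another node is reached is at most $C$. By Lemma~\ref{lem:slope}(a), each departure toward a child arrives there before returning with probability at most $Ce^{-cK}$. Hence, conditionally on the past, the next node other than $z$ is a child with probability at most $p:=Ce^{-cK}$.

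Choose $K=O(\gamma)$ so that $p<1/2$ and $\rho:=p/(1-p)\le\min(\eta/2,4^{-\gamma})$. Along the successive nodes visited, $\rho^{\,h-\mathrm{depth}}$ is a supermartingale until the root or a leaf is reached. So from a node of depth $k$, the walk reaches a leaf before the root with probability at most $\rho^{h-k}$. In $s$ steps there are at most $s$ passages from the root to one of its children. Therefore a walk started within distance $K(h-1)$ of a root reaches a leaf within $s$ steps with probability at most
\[
\rho+s\rho^{h-1}.
\]
For $s\le2n^\gamma\le2(4K)^\gamma2^{\gamma h}$ and large $h$, this is at most $\eta$. A walk that does not reach a leaf stays in its tree. For large $h$ each tree has at least $n/5$ vertices within distance $K(h-1)$ of its root. At all steps $s\le2n^\gamma$ these indices are high in the first tree and low in the second. Lemma~\ref{lem:crit} completes the proof.
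\end{proof}

Our lower bounds are asymptotic, and we have not tried to optimize the constants. They do not conflict with the simulations of~\cite{GM}. The drift in Lemma~\ref{lem:slope} relies on short cycles, which let a non-backtracking walk turn around, and a random regular graph has few of these. It remains open whether, on a typical random regular graph, ELS converges in $O(\log n)$ iterations simultaneously for all $\alpha,\beta\in[b,1/b]^n$.

\end{document}
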